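\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Ass}[Thm]{Assumption}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wt}{\widetilde}

\title{\LARGE \bf On realizing compact attractors with one extra state\\ on manifolds of dimension at least five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a nonempty compact subset of a connected, boundaryless, smooth manifold $\M$ of dimension at least five. We show that $A\times\{0\}$ is an asymptotically stable attractor of a smooth flow on $\M\times\R$ if and only if $A$ has the shape of a finite polyhedron, and we characterize when the attractor can be made global. It can whenever $A$ is a strong deformation retract of $\M$. In general, the extra state cannot be omitted.
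\end{abstract}

\section{Introduction}
This note is about the converse of a retraction theorem. Jongeneel showed that a compact attractor is a strong deformation retract of its domain of attraction precisely when its inclusion is a cofibration~\cite[Thm.~III.6]{J}. He also gave a strong deformation retract of the Tychonoff cube that cannot be an attractor, because its inclusion is not a cofibration~\cite[Ex.~III.9]{J}. One might hope that the two properties together do produce an attractor. They do not, even on manifolds (Example~\ref{ex:knot}).

A controller may, however, have states of its own. We therefore ask: \textit{given a compact strong deformation retract $A$ of a manifold $\M$, how large must $k$ be for $A\times\{0\}$ to be a global attractor on $\M\times\R^k$?}

We prove that $k=1$ suffices when $\M$ is smooth, connected, boundaryless and of dimension at least five, however wildly $A$ is embedded (Corollary~\ref{cor:sdr}). More generally, for such $\M$, Theorem~\ref{thm:main} determines all compact sets that become local or global attractors once a state is added. It also shows that further states, or merely continuous semi-flows, give no additional sets.

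The necessary conditions are classical. G\"unther \& Segal proved that a finite-dimensional compactum has the shape of a finite polyhedron exactly when \textit{some} embedding of it in \textit{some} manifold is an attractor~\cite{GS}, see also~\cite{Gun}. Moreover, a global attractor is shape equivalent to the state space~\cite{KR}. For a \textit{given} embedding these conditions are insufficient, as is seen from the work of Wilson~\cite{Wil}, S\'anchez-Gabites~\cite{SG} and Barge \& S\'anchez-Gabites~\cite{BSG}.

One extra state was known to suffice for sets with the shape of a point. In that case McMillan's criterion~\cite{McM} makes $A\times\{0\}$ cellular, a fact applied to attractors in~\cite{PRS,RS}, and Stallings' theorem~\cite{Sta} identifies a contractible $\M\times\R$ with Euclidean space. For other shapes, the neighbourhood theorems that we are aware of, \textit{e.g.},~\cite{Ven}, ask for codimension at least three and for a condition on loops in the complement. A single extra state provides neither in general.

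Closest to our argument is Guilbault's theorem~\cite{Gui}: if an open manifold $\M$ of dimension at least five has the homotopy type of a finite complex, then $\M\times\R$ is the interior of a compact manifold. From that work we take the idea of controlling the fundamental group at infinity of $\M\times\R$ by duality in the universal cover, and then applying Siebenmann's theory of ends~\cite{Sie1,Sie2}. What we add is the analysis of the end created by deleting $A\times\{0\}$, and the proof that the region between the two ends is a product.

\textit{Notation and technical preliminaries}: Manifolds are $C^\infty$-smooth, second countable and without boundary, unless a boundary is indicated. Throughout, $\M$ is a connected $n$-manifold, $A\subseteq\M$ is nonempty and compact, and $A_0:=A\times\{0\}\subset\M\times\R$. The coordinate on the extra factor is $z$. We write $\simeq_h$ for homotopy and $\check H$ for \v{C}ech cohomology. Retracts of manifolds are absolute neighbourhood retracts (ANRs), and the inclusion of a closed ANR into an ANR is a cofibration~\cite{Hu}. By West's theorem, a compact ANR has the homotopy type of a finite polyhedron~\cite{West}.

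\section{Continuous dynamical systems}
A \textit{semi-flow} on a locally compact Hausdorff space $X$ is a continuous map $\varphi:\R_{\geq0}\times X\to X$ with $\varphi^0=\mathrm{id}_X$ and $\varphi^s\circ\varphi^t=\varphi^{s+t}$. A \textit{flow} is defined likewise, with time in $\R$.

\subsection{Stability}
\begin{Def}[Attractor]
A nonempty compact set $A\subseteq X$ is an attractor of $\varphi$ when
\begin{enumerate}[(i)]
\item $\varphi^t(A)=A$ for all $t\geq0$;
\item every neighbourhood of $A$ contains the forward orbit of some neighbourhood of $A$; and
\item the set $\D(A)$ of points whose orbits converge to $A$ is a neighbourhood of $A$.
\end{enumerate}
The attractor is global when $\D(A)=X$.
\end{Def}

The \textit{domain of attraction} $\D(A)$ is open and forward invariant, and its compact subsets are attracted uniformly. The next lemma is essentially due to Moulay \& Bhat~\cite[Thm.~5]{MB}. We include the argument because we also need the statement on complements.

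\begin{Lem}[Sublevel sets]\label{lem:sub}
An attractor $A$ of a semi-flow on a manifold has a basis of compact neighbourhoods $D_c$, $c>0$, such that $\D(A)$ strongly deformation retracts onto $D_c$, and $\D(A)\setminus A$ onto $D_c\setminus A$.
\end{Lem}
\begin{proof}
Give $\D(A)$ a metric $d$ with compact closed balls. By uniform attraction, $g(x):=\sup_{t\geq0}d(\varphi^t(x),A)$ is continuous. It is non-increasing and tends to $0$ along orbits. Hence
\[
V(x):=g(x)+\int_0^\infty e^{-t}g(\varphi^t(x))\,\mathrm{d}t
\]
is continuous and proper, has zero set $A$ and tends to $0$ along orbits. If $V(\varphi^s(x))=V(x)$ for some $s>0$, then $t\mapsto g(\varphi^t(x))$ is $s$-periodic, so $x\in A$. Thus $V$ strictly decreases outside $A$, and the first time $T_c(x)$ at which the orbit of $x$ lies in $D_c:=\{V\leq c\}$ is continuous in $x$. The homotopy $(x,s)\mapsto\varphi^{sT_c(x)}(x)$ gives both deformation retractions.
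\end{proof}

In the other direction we use a standard construction, \textit{cf.}~\cite{GS,Gun}.

\begin{Lem}[Products]\label{lem:flow}
Let $O$ be an open neighbourhood of a nonempty compact set $A$ in a manifold $X$. Suppose that $O\setminus A$ is diffeomorphic to $L\times(0,\infty)$, with $L$ a closed manifold, in such a way that the sets $A\cup(L\times(0,c])$ form a neighbourhood basis of $A$. Then $A$ is an attractor of a smooth flow on $X$, with $\D(A)=O$.
\end{Lem}
\begin{proof}
Let $\tau$ be the coordinate on $(0,\infty)$ and let $(\chi_i)_{i\geq1}$ be a smooth partition of unity on $O\setminus A$ with compact supports. Fix a complete Riemannian metric on $X$. Put $F:=-\sum_i\varepsilon_i\chi_i\partial_\tau$, where $\varepsilon_i>0$ is so small that the $i$th term has $C^i$-norm at most $2^{-i}$. Then $F$ is a smooth, bounded and hence complete vector field on $X$. It vanishes on $A$ and outside $O$. On each compact set $L\times[a,b]$ it decreases $\tau$ at a rate bounded away from zero. Stability and attraction follow.
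\end{proof}

\subsection{Shape theory}
We use the description of shape by neighbourhoods~\cite{MS}.

\begin{Def}[Shape]
A map $r:U_0\to P$ from an open neighbourhood of $A$ to an ANR is a shape equivalence at $A$ when, for every open neighbourhood $U\subseteq U_0$ of $A$, there are a map $s:P\to U$ and an open neighbourhood $U'\subseteq U$ of $A$ with
\begin{equation}\label{eq:shape}
r\circ s\simeq_h\mathrm{id}_P,\qquad s\circ r|_{U'}\simeq_h(U'\hookrightarrow U).
\end{equation}
We then say that $A$ has the shape of $P$. The inclusion $A\hookrightarrow\M$ is a shape equivalence when $\mathrm{id}_{\M}$ is a shape equivalence at $A$.
\end{Def}

The shape of $A$ does not depend on the embedding. Homotopy equivalences are shape equivalences, and ANRs of the same shape are homotopy equivalent. By~\eqref{eq:shape}, $r$ induces an isomorphism
\begin{equation}\label{eq:cech}
H^k(P;\mathcal L)\cong\check H^k(A;r^*\mathcal L):=\varinjlim_{U\supseteq A}H^k(U;r^*\mathcal L)
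\end{equation}
for every local coefficient system $\mathcal L$ on $P$. If $P$ is a finite polyhedron, then $A$ has finitely many components, each with the shape of a component of $P$.

\section{Ends}
By Lemma~\ref{lem:flow}, we have to find product structures on
\[
W:=(\M\times\R)\setminus A_0 .
\]
We first recall how these are detected.

Let $e$ be an isolated end of a manifold, with a basis $X_1\supset X_2\supset\cdots$ of connected neighbourhoods, and let $f_j:\pi_1(X_{j+1})\to\pi_1(X_j)$ be induced by inclusion. One calls $\pi_1$ \textit{stable} at $e$ when the basis can be chosen such that $f_j$ maps $\mathrm{im}\,f_{j+1}$ isomorphically onto $\mathrm{im}\,f_j$ for all $j$. This common group is $\pi_1(e)$.

Consider neighbourhoods $N$ of $e$ that are closed subsets and connected submanifolds with compact, connected boundary. Such an $N$ is a \textit{$1$-neighbourhood} when the maps $\pi_1(e)\to\pi_1(N)\leftarrow\pi_1(\partial N)$ are isomorphisms. It is a \textit{collar} when it is diffeomorphic to $\partial N\times[0,\infty)$.

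\begin{Thm}[Siebenmann~\cite{Sie1,Sie2}]\label{thm:sie}\leavevmode
\begin{enumerate}[(i)]
\item Let $e$ be an isolated end of a manifold of dimension at least six. If $\pi_1$ is stable at $e$ and $\pi_1(e)$ is finitely presented, then $e$ has arbitrarily small $1$-neighbourhoods. If all sufficiently small ones have the homotopy type of a finite complex, then $e$ has a collar.
\item Let $W'$ be a connected manifold of dimension at least five with compact boundary and a single end $e$. Suppose that $\partial W'\hookrightarrow W'$ is a homotopy equivalence, that $\pi_1$ is stable at $e$ and that $\pi_1(e)\to\pi_1(W')$ is an isomorphism. Then $W'$ is diffeomorphic to $\partial W'\times[0,\infty)$.
\end{enumerate}
\end{Thm}

Call a chain complex of free modules \textit{finite} when it is chain equivalent to a bounded complex of finitely generated free modules. This property is preserved by extensions and by change of rings.

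\begin{Thm}[Wall~\cite{Wall}]\label{thm:wall}
A connected CW complex $N$ has the homotopy type of a finite complex if $\pi_1(N)$ is finitely presented and the chain complex of its universal cover is finite over $\Z\pi_1(N)$.
\end{Thm}

\subsection{Complements after adding a state}
The following is in force up to and including Lemma~\ref{lem:global}.

\begin{Ass}[Finite shape]\label{ass}
The set $A$ is connected, $A\neq\M$, and $r:U_0\to P$ is a shape equivalence at $A$, with $P$ a finite polyhedron. We fix a connected open neighbourhood $U_1\subseteq U_0$ of $A$ and a map $s:P\to U_0$ such that $U_1\hookrightarrow U_0$ is homotopic to $s\circ r$. If $A\hookrightarrow\M$ is a shape equivalence, we take $U_0=U_1=\M$ and let $r$ be a homotopy equivalence.
\end{Ass}

Put $\pi:=\pi_1(P)$. For $Y\subseteq U_0$, let $\wt Y\to Y$ be the pullback under $r$ of the universal cover $\wt P\to P$. Call $(U,B)$ \textit{admissible} when $U$ is open and connected, $B$ is compact and $A\subseteq B\subsetneq U\subseteq U_1$. By~\eqref{eq:shape}, $r_*:\pi_1(U)\to\pi$ is then onto, so $\wt U$ is connected. Define
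\begin{align*}
X(U,B)&:=(U\times\R)\setminus(B\times\{0\}),\\
X_+(U,B)&:=(U\times\R)\setminus(B\times(-\infty,0]),\\
X_-(U,B)&:=(U\times\R)\setminus(B\times[0,\infty)).
\end{align*}
The open sets $X_\pm$ cover $X$, deformation retract onto $U\times\{\pm1\}$ and meet in $(U\setminus B)\times\R$. In particular, $X$ is connected. Base points are taken on a fixed ray $\{a\}\times(0,\infty)$ with $a\in A$.

Let $S(U,B)$ be the $\pi$-set of components of $\wt U\setminus\wt B$. Informally, it lists the ways of passing $B$ from above to below. For any nonempty $\pi$-set $S$, let $\Theta(S)$ be the graph with two vertices, $+$ and $-$, joined by one edge for each element of $S$. The group $\pi$ acts on $\Theta(S)$ and fixes both vertices. We set
\[
\Gamma(S):=\pi_1\big((\Theta(S)\times\wt P)/\pi\big)=\pi_1(\Theta(S),+)\rtimes\pi .
\]
This is a functor of $S$ that preserves surjections. Finally, $I(S)$ denotes the kernel of the augmentation $\Z[S]\to\Z$. A map of nonempty sets that induces an isomorphism on $I(\cdot)$ is a bijection.

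\begin{Lem}[Fundamental groups]\label{lem:vk}
For admissible $(U,B)$ there is a surjection
\[
q:\pi_1(X(U,B))\to\Gamma(S(U,B)),
\]
natural under shrinking $U$ and enlarging $B$. Its kernel is normally generated by the loops in $U\times\{\pm1\}$ whose images under $r$ are null-homotopic.
\end{Lem}
\begin{proof}
Write $S=S(U,B)$ and let $\wt X$ be the preimage of $X$ in $\wt U\times\R$. The preimages $\wt X_\pm$ of $X_\pm$ are connected, and the components of their intersection are indexed by $S$. A partition of unity subordinate to $\{X_+,X_-\}$ thus defines an equivariant map $\wt X\to\Theta(S)$. By van Kampen's theorem this map is onto on $\pi_1$, with kernel normally generated by the groups $\pi_1(\wt X_\pm)\cong\ker r_*$. Pair it with the lift of $r$ to $\wt P$ and divide by $\pi$ to obtain $q$. Naturality holds because partitions of unity restrict, and any two of them are linearly homotopic.
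\end{proof}

Next, we use duality. The orientation system $o$ of $\M$ is isomorphic over $U_1$ to $r^*s^*o$. Put $\mathcal L:=\Z\pi\otimes s^*o$. For compact $B\subseteq U_1$, cap product with the fundamental class in $H_n(U_1,U_1\setminus B;o)$ gives isomorphisms
\begin{equation}\label{eq:dual}
\check H^k(B;r^*\mathcal L)\cong H_{n-k}(\wt U_1,\wt U_1\setminus\wt B),
\end{equation}
natural in $B$. This is Poincar\'e--Alexander duality with local coefficients~\cite{Spa}.

\begin{Lem}[Finiteness]\label{lem:fin}\leavevmode
\begin{enumerate}[(i)]
\item The singular chain complex $C:=C_*(\wt U_1,\wt U_1\setminus\wt A)$ is finite over $\Z\pi$.
\item For every admissible $(U,A)$, the map from $S(U,A)$ to $S_A:=S(U_1,A)$ is bijective.
\item The group $\Gamma:=\Gamma(S_A)$ is finitely presented.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Pull back by $r$ and cap with a cycle representing the fundamental class. This is a $\Z\pi$-linear chain map $C^{n-*}(P;\mathcal L)\to C$, which is a homology isomorphism by~\eqref{eq:cech} and~\eqref{eq:dual}. Its source is chain equivalent to the simplicial cochain complex, which is bounded, finitely generated and free. A homology isomorphism between free complexes that are bounded below is a chain equivalence.

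(ii) By excision, $E:=H_1(\wt U,\wt U\setminus\wt A)$ is the same for all open neighbourhoods $U\subseteq U_0$ of $A$. For $U\subseteq U_1$, a loop in $\wt U$ projects to a loop with null-homotopic image under $r$. By the choice of $U_1$, it is therefore null-homotopic in $\wt U_0$. Hence $H_1(\wt U)\to E$ is zero. For admissible $(U,A)$, the exact sequence of the pair now gives $E\cong I(S(U,A))$, compatibly with inclusions. This proves (ii).

(iii) The finite complex $C$ has no homology below degree one, so $E=H_1(C)$ is a finitely presented module. So is $\Z$, as $\pi$ is finitely generated. The exact sequence
\[
0\to E\to\Z[S_A]\to\Z\to0
\]
shows that $\Z[S_A]$ is finitely presented. Thus $S_A$ has finitely many orbits $\pi/H$, and each summand $\Z[\pi/H]$ is finitely presented. The kernel of $\Z\pi\to\Z[\pi/H]$ is then generated by finitely many elements $h_i-1$ with $h_i\in H$. For the subgroup $H'$ generated by the $h_i$, the map $\Z[\pi/H']\to\Z[\pi/H]$ is an isomorphism, so $H=H'$.

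Now $(\Theta(S_A)\times\wt P)/\pi$ consists of two copies of $P$, joined by one cylinder over $\wt P/H$ for each orbit. There are finitely many cylinders and each $H$ is finitely generated, so van Kampen's theorem gives a finite presentation of $\Gamma$.
\end{proof}

\subsection{Main result}
Consider the sets $X(U,A)\cap\{|z|<\delta\}$, with $(U,A)$ admissible and $U$ relatively compact. Their inclusions into $X(U,A)$ are homotopy equivalences. They are therefore connected, and form a neighbourhood basis of a single isolated end $e_A$ of $W$.

\begin{Lem}[$\Leftarrow$ Local attractor]\label{lem:local}
Under Assumption~\ref{ass}, if $n\geq5$, then $e_A$ has a collar. Moreover, $q:\pi_1(X(U_1,A))\to\Gamma$ induces an isomorphism $\pi_1(e_A)\cong\Gamma$.
\end{Lem}
\begin{proof}
Using~\eqref{eq:shape}, choose a basis $U_2\supset U_3\supset\cdots$ of connected, relatively compact, open neighbourhoods of $A$ in $U_1$ such that each loop in $U_{j+1}$ with null-homotopic image under $r$ is null-homotopic in $U_j$. Lemmas~\ref{lem:vk} and~\ref{lem:fin}(ii) give surjections $q_j:\pi_1(X(U_j,A))\to\Gamma$ with $q_j\circ f_j=q_{j+1}$, where $f_j$ is induced by inclusion. By our choice, $f_j$ kills $\ker q_{j+1}$. Hence $q_j$ maps $\mathrm{im}\,f_j$ isomorphically onto $\Gamma$. So $\pi_1$ is stable at $e_A$, and $\pi_1(e_A)\cong\Gamma$ is finitely presented by Lemma~\ref{lem:fin}(iii).

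Let $N\subset X(U_1,A)$ be a $1$-neighbourhood of $e_A$ so small that $N\cup A_0$ is compact. Take chains with coefficients in $\Z\Gamma$, by means of $q$. Then $C_*(N)$ is the chain complex of the universal cover of $N$. By Theorems~\ref{thm:sie}(i) and~\ref{thm:wall}, it remains to show that this complex is finite.

Choose a compact smooth neighbourhood $B\subset U_1$ of $A$, with boundary, and $\delta>0$ such that
\[
N_0:=(B\times[-\delta,\delta])\setminus A_0\subset\mathrm{int}\,N .
\]
Put $N_\pm:=N_0\cap X_\pm(U_1,A)$ and consider the filtration $N_+\subset N_0\subset N$.

The complex $C_*(N_+)$ is finite since $N_+$ deformation retracts onto $B\times\{\delta\}$. The complex $C_*(N,N_0)$ is finite since $N$ arises from $N_0$ by attaching a compact cobordism. Lastly, excision and the deformation of $N_-$ onto $B\times\{-\delta\}$ give chain equivalences
\[
C_*(N_0,N_+)\simeq C_*(N_-,N_-\cap N_+)\simeq C_*(B,B\setminus A).
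\]
By Lemma~\ref{lem:vk}, the restriction of $q$ to $\pi_1(X_-(U_1,A))$ factors through $r_*$ and a homomorphism $\pi\to\Gamma$. After another excision, the last complex is thus equivalent to $\Z\Gamma\otimes_{\Z\pi}C$, which is finite by Lemma~\ref{lem:fin}(i). Hence $C_*(N)$ is finite.
\end{proof}

\begin{Lem}[$\Leftarrow$ Global attractor]\label{lem:global}
Under Assumption~\ref{ass}, let $n\geq5$ and let $A\hookrightarrow\M$ be a shape equivalence. If $N$ is a collar of $e_A$ with $N\cup A_0$ compact, then $W':=W\setminus\mathrm{int}\,N$ is diffeomorphic to $\partial N\times[0,\infty)$.
\end{Lem}
\begin{proof}
We verify the hypotheses of Theorem~\ref{thm:sie}(ii). Here $W=X(\M,A)$ and $r_*:\pi_1(\M)\to\pi$ is an isomorphism. So Lemma~\ref{lem:vk} gives natural isomorphisms
\begin{equation}\label{eq:pi}
\pi_1(X(\M,B))\cong\Gamma(S(\M,B)).
\end{equation}

\textit{Step 1: the boundary.} By~\eqref{eq:pi} and Lemma~\ref{lem:local}, $N\hookrightarrow W$ is an isomorphism on $\pi_1$. Take homology with coefficients in $\Z\Gamma$. The open sets $X(U,A)$ and $X_+(\M,A)$ cover $W$ and meet in $X_+(U,A)$. Hence, by excision,
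\[
H_{k+1}(W,X(U,A))\cong H_{k+1}(\M,U),
\]
where $\M$ is identified with $\M\times\{1\}$. By the first homotopy in~\eqref{eq:shape}, $H_k(U)\to H_k(\M)$ is onto for all $k$, so the right-hand side is the kernel of this map. By the second homotopy, the kernel for $U'$ maps to zero in the kernel for $U$.

Choose $U$ and $\delta$, then $U'$ as in~\eqref{eq:shape}, and then a subcollar $N'$ of $N$, such that
\[
N'\subset X(U',A)\cap\{|z|<\delta\}\subset X(U,A)\cap\{|z|<\delta\}\subset N.
\]
The isomorphism $H_*(W,N')\to H_*(W,N)$ factors through a zero map, so $H_*(W,N)=0$. By Whitehead's theorem, $N\hookrightarrow W$ is a homotopy equivalence. Since $N$ is a collar, so is $\partial N\hookrightarrow W'$.

\textit{Step 2: the end.} The manifold $\M$ is not compact. Otherwise $H^n(\M;\Z/2)\neq0$, whereas $\check H^n(A;\Z/2)=0$ as $A\neq\M$. Thus $(\M,B)$ is admissible for every compact $B\supseteq A$. The inclusion
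\[
(\M\times\R)\setminus(B\times[-t,t])\hookrightarrow X(\M,B)
\]
is a homotopy equivalence for $t>0$. To see this, cover its source by the complements of $B\times(-\infty,t]$ and $B\times[-t,\infty)$, and compare with $X_\pm$. It follows that $W'$ has a single end $e_\infty$, whose fundamental groups are given by~\eqref{eq:pi}.

Given $B$, choose a compact $B'$ that contains $s(P)$ and the track of a neighbourhood of $B$ under the homotopy $\mathrm{id}_{\M}\simeq_h s\circ r$. With coefficients as in~\eqref{eq:dual}, the restriction $\check H^{n-1}(B')\to\check H^{n-1}(B)$ then has the same image as $r^*:H^{n-1}(P)\to\check H^{n-1}(B)$. By~\eqref{eq:cech}, this image maps isomorphically onto $\check H^{n-1}(A)$.

As $\wt\M$ is simply connected, \eqref{eq:dual} identifies $\check H^{n-1}(B)$ naturally with $I(S(\M,B))$. Let $T$ be the image of $S(\M,B')$ in $S(\M,B)$. We have shown that $I(T)\to I(S_A)$ is an isomorphism, so $T\to S_A$ is a bijection. In the sequence
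\[
\Gamma(S(\M,B'))\to\Gamma(T)\to\Gamma(S(\M,B))\to\Gamma
\]
the first map is therefore onto, and the composite of the last two is an isomorphism. By~\eqref{eq:pi}, the image of $\pi_1(X(\M,B'))$ in $\pi_1(X(\M,B))$ maps isomorphically onto $\pi_1(W)\cong\pi_1(W')$. Iterating $B\mapsto B'$ along an exhaustion of $\M$ shows that $\pi_1$ is stable at $e_\infty$ and that $\pi_1(e_\infty)\to\pi_1(W')$ is an isomorphism.
\end{proof}

We now drop Assumption~\ref{ass}. The opposite implication is known~\cite{GS,KR} and holds in every dimension.

\begin{Lem}[$\Rightarrow$ Shape]\label{lem:nec}
If $A\times\{0\}$ is an attractor of a semi-flow on $\M\times\R^k$, then $A$ has the shape of a finite polyhedron. If it is global, then $A\hookrightarrow\M$ is a shape equivalence.
\end{Lem}
\begin{proof}
Let $\D$ be the domain of attraction. By Lemma~\ref{lem:sub}, $\mathrm{id}_{\D}$ satisfies~\eqref{eq:shape}, with $s$ the retraction onto some $D_c\subset U$ and $U'=\mathrm{int}\,D_c$. The retract $D_c$ is a compact ANR, so West's theorem shows that $\D$ has the homotopy type of a finite polyhedron. In the global case, compose with the homotopy equivalence $\D=\M\times\R^k\to\M$.
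\end{proof}

\begin{Thm}[One extra state]\label{thm:main}
Let $\M$ be a connected, boundaryless, smooth manifold of dimension $n\geq5$ and let $A\subseteq\M$ be nonempty and compact. The following are equivalent:
\begin{enumerate}[(i)]
\item $A\times\{0\}$ is an attractor of a smooth flow on $\M\times\R$;
\item $A\times\{0\}$ is an attractor of a continuous semi-flow on $\M\times\R^k$ for some $k\geq0$;
\item $A$ has the shape of a finite polyhedron.
\end{enumerate}
They remain equivalent if the attractors in (i) and (ii) are required to be global, and (iii) additionally requires $A\hookrightarrow\M$ to be a shape equivalence.
\end{Thm}
\begin{proof}
In both versions (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{lem:nec}. Assume (iii). If $A=\M$, use $\dot x=0$, $\dot z=-z$. Otherwise, apply Lemma~\ref{lem:local} to each of the finitely many components of $A$. Passing to subcollars, we may take the collars disjoint and such that their union $N$ has $N\cup A_0$ compact. The subcollars of $N$, together with $A_0$, form a neighbourhood basis of $A_0$. So Lemma~\ref{lem:flow}, with $O=A_0\cup\mathrm{int}\,N$, gives (i).

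In the global version $A$ is connected because $\M$ is. Lemma~\ref{lem:global} extends the product structure from $N$ to all of $W$, and Lemma~\ref{lem:flow} applies with $O=\M\times\R$.
\end{proof}

This answers the question from the introduction.

\begin{Cor}[Cofibrations]\label{cor:sdr}
Let $\M$ and $A$ be as in Theorem~\ref{thm:main}, so $n\geq5$. Then $A$ is a strong deformation retract of $\M$ if and only if $A\hookrightarrow\M$ is a cofibration and $A\times\{0\}$ is a global attractor of a smooth flow on $\M\times\R$.
\end{Cor}
\begin{proof}
A compact strong deformation retract of $\M$ is an ANR, so its inclusion is a cofibration and it has the homotopy type of a finite polyhedron. Its inclusion is also a shape equivalence, and Theorem~\ref{thm:main} applies. Conversely, $A_0\hookrightarrow\M\times\{0\}\hookrightarrow\M\times\R$ is a composite of cofibrations. By~\cite[Thm.~III.6]{J}, $\M\times\R$ strongly deformation retracts onto $A_0$. Restrict this deformation to $\M\times\{0\}$ and project it to $\M$.
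\end{proof}

\subsection{Examples}
In control terms, the vector field of Theorem~\ref{thm:main} is a smooth dynamic feedback $u=\alpha(x,z)$, $\dot z=\beta(x,z)$ for the fully actuated system $\dot x=u$, with a scalar controller state. Our first example shows that this state is needed.

\begin{Ex}[Infinitely many trefoils]\label{ex:knot}
Along the core $\{0\}\times\mathbb S^1$ of $\R^2\times\mathbb S^1$, choose disjoint small balls $B_1,B_2,\dots$ that converge to a point and meet the core in diameters. Replace each diameter by an arc tied in a trefoil. The result is a topological circle $K$, homotopic to the core. For $n\geq3$, let $\mathbb T$ be the $(n-3)$-torus and put
\[
\M:=\R^2\times\mathbb S^1\times\mathbb T,\qquad A:=K\times\mathbb T .
\]
The inclusion $A\hookrightarrow\M$ is a cofibration and a homotopy equivalence, so $A$ is a strong deformation retract of $\M$. Yet $A$ is not even a local attractor of a semi-flow on $\M$.

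Suppose it were. Then $\D(A)$ contains $B_i\times\mathbb T$ for some $i$. Let $G:=\pi_1(B_i\setminus K)$ be the trefoil group, with meridian $\mu$. By van Kampen's theorem there is a homomorphism $\chi:\pi_1(\M\setminus A)\to G$ that kills $\pi_1(\mathbb T)$, is the identity on $G$, and sends a loop outside $\mathrm{int}\,B_i$ to $\mu^\ell$. Here $\ell$ is its linking number with $K$ in $\mathbb S^3\supset\R^2\times\mathbb S^1$. On $\pi_1(\D(A)\setminus A)$, the map $\chi$ is onto.

Let $E\subset B_i$ be the knot exterior obtained by removing an open tube around $K\cap B_i$, and put $U:=\M\setminus(E\times\mathbb T)$. Up to conjugacy, $\chi$ maps $\pi_1(U\setminus A)$ into the abelian group $\pi_1(\partial E)$. By Lemma~\ref{lem:sub}, $\D(A)\setminus A$ deformation retracts onto a subset of $U\setminus A$. So $G$ would be abelian, which it is not. Hence, for every $n\geq5$, exactly one extra state is required for this pair.
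\end{Ex}

Theorem~\ref{thm:main} also covers inclusions that are not cofibrations.

\begin{Ex}[The Warsaw circle]
Let $n\geq5$ and let $A\subset\M:=\mathbb S^1\times\R^{n-1}$ be any topological copy of the Warsaw circle. It is not locally connected, so it is not a retract of $\M$. It does have the shape of $\mathbb S^1$, so $A\times\{0\}$ is an attractor of a smooth flow on $\M\times\R$. Since self-maps of the circle are classified by their degree, the attractor can be made global exactly when $H^1(\M;\Z)\to\check H^1(A;\Z)$ is an isomorphism.
\end{Ex}

Finally, we return to the space that prompted the question. There, an analogue of Corollary~\ref{cor:sdr} follows quickly from Chapman's complement theorem, which says that $Z$-sets of the same shape in the Hilbert cube $Q$ have homeomorphic complements~\cite{Cha}.

\begin{Ex}[The Tychonoff cube]
Let $\Omega$ be infinite and let $A$ be a strong deformation retract of $[0,1]^\Omega$ whose inclusion is a cofibration. Then $A$ is the zero set of a continuous function, and such a function depends on countably many coordinates. So $[0,1]^\Omega=Q\times[0,1]^{\Omega'}$ and $A=K\times[0,1]^{\Omega'}$, with $K\subseteq Q$ compact and contractible.

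The one-point compactification of $Q\times\R_{\geq0}$ is a Hilbert cube, in which $(K\times\{0\})\cup\{\infty\}$ is a $Z$-set with the shape of two points. Its complement is thus homeomorphic to $Q\times\R$. Reparametrize $\R$ so that the arcs $\{x\}\times[t,t+1]$ become uniformly small towards $K\times\{0\}$. Translation towards $K\times\{0\}$ then extends by the identity to a continuous flow. Keeping the coordinates in $\Omega'$ constant makes $A\times\{0\}$ a global attractor on $[0,1]^\Omega\times\R_{\geq0}$.
\end{Ex}

\section{Future work}
Our flows fix $A\times\{0\}$ pointwise. It remains to understand (i) which dynamics on $A$ can be prescribed with a single extra state; and (ii) what persists for underactuated control systems.

\subsection{Low dimensions}
For $n\leq4$, Theorem~\ref{thm:main} applied to $\M\times\R^{5-n}$ shows that $6-n$ extra states suffice. We do not claim that this is optimal. In particular, we have not decided whether one state suffices for $n=3$ or $n=4$. Lemmas~\ref{lem:vk} and~\ref{lem:fin} hold in every dimension, and the restriction enters only through Theorem~\ref{thm:sie}.

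\end{document}
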